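# A Coupling Proof of the Reductions of Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Vossen and Zhang (2015) state that the affine and separable piecewise linear approximate linear programs (ALPs) for network revenue management can be replaced by much smaller reduced programs, under both independent demand and general discrete choice. We give one short proof of all four results in their model, where at most one customer arrives per period and a sale takes one seat on each leg of the product. From any feasible solution of a reduced program, we construct a feasible solution of the ALP with the same offer probabilities and hence the same revenue. The construction pairs the offer sets that consume a leg fastest with the states in which that leg has the most seats. Its feasibility follows from a single inequality on partial sums. The proof uses no duality, Dantzig-Wolfe decomposition, integrality of polyhedra, or concavity of value functions.

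## 1. Introduction

In network revenue management (NRM), a seller decides over time which products to offer, and the products draw on shared resources such as flight legs. The state of the dynamic program lists the remaining capacity of every leg, so exact solution is out of reach for realistic networks. One remedy is to restrict the value function to a small linear space and fit it by linear programming. Adelman (2007) and Zhang and Adelman (2009) use affine functions of the state. Farias and Van Roy (2007) and Meissner and Strauss (2012) use separable piecewise linear functions. In their dual form, the resulting approximate linear programs (ALPs) still have a variable for every state-action pair.

Several papers remove this dependence on the size of the state space. Tong and Topaloglu (2014) do so for the affine approximation with independent demand, using the network flow structure of constraint generation. Kunnumkal and Talluri (2016) show that separation for the piecewise linear approximation with independent demand is a compact linear program, and that the resulting bound equals the Lagrangian bound of Topaloglu (2009). Kunnumkal and Talluri (2014) study the choice case. For weakly coupled dynamic programs, Brown and Zhang (2023) bound the difference between ALP and Lagrangian bounds through integrality gaps of separation problems, and give a unimodularity condition under which it vanishes.

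Vossen and Zhang (2015) treat both approximations under both demand models. Their Propositions 1–4 are the subject of this paper. Their argument reads each ALP as a Dantzig-Wolfe reformulation and establishes integrality of four subproblem polyhedra. For the piecewise linear approximation it also needs dual optimal inequalities. With independent demand, these come from reformulating the dual as a family of single-leg dynamic programs and invoking concavity of their value functions.

Each of these approaches studies the separation (column generation) subproblem. In this paper we bypass that subproblem and work only with probabilities. Taking marginals turns an ALP solution into a solution of the reduced program, so the task is to go back. In the piecewise linear case this can be impossible, because the variables that stand for tail probabilities need not describe any distribution. Revenue, however, depends only on the offer probabilities. We therefore keep those and rebuild the capacity distributions forward in time. The partial sums of the rebuilt tail probabilities never fall below those of the discarded ones, and the first of these inequalities says that a seat is available whenever one is needed.

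This is the whole proof. It gives somewhat more than the stated equivalence, since it applies to every feasible solution of a reduced program and not only to an optimal one.

The ingredients have precedents. The probabilistic reading of the reduced variables is due to Vossen and Zhang (2015, Section 5.3). For independent demand, our construction produces the forward recursion that their appendix uses to repair infeasible numerical solutions. Selling in the states with the most remaining capacity is the "magician" rule of Alaei (2014) for a single resource, which Jiang et al. (2022) prove optimal for online contention resolution by linear programming duality. Quantile couplings and the comparison of partial sums are classical tools from the theory of stochastic orders (Shaked and Shanthikumar 2007). Our contribution is to show that this rule, applied to all legs around one common random offer set, proves the four reductions by a direct induction.

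Section 2 sets up the model. Section 3 proves two lemmas, which contain all of the work. Sections 4 and 5 apply them to the affine and the separable piecewise linear approximations, and Section 6 concludes.

## 2. Model Formulation and Preliminaries

We keep the notation of Vossen and Zhang (2015). Our references to their numbered statements are to the manuscript dated September 27, 2015.

Legs are indexed by $i$, products by $j=1,\dots,J$, and periods by $t=1,\dots,T$. Leg $i$ has a positive integer capacity $c_i$. Product $j$ has fare $f_j$ and takes $a_{ij}\in\{0,1\}$ seats on leg $i$, and every product uses at least one leg. An offer set is a vector $\mathbf u\in\mathcal U=\{0,1\}^J$, and $\mathcal I(\mathbf u)$ is the set of legs used by its products. The feasible state-action pairs are

$$\mathcal S=\{(\mathbf x,\mathbf u):\ \mathbf x \text{ integer},\ \mathbf 0\le\mathbf x\le\mathbf c,\ \mathbf u\in\mathcal U,\ x_i\ge1\ \text{for all } i\in\mathcal I(\mathbf u)\}.$$

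In period $t$ a customer arrives with probability $\rho_t$ and buys at most one product. She chooses $j$ with probability $P_{t,j}(\mathbf u)$, which is zero if $u_j=0$. The expected revenue and the probability of selling a seat on leg $i$ are

$$R_t(\mathbf u)=\rho_t\sum_j f_jP_{t,j}(\mathbf u),\qquad Q_{t,i}(\mathbf u)=\rho_t\sum_j a_{ij}P_{t,j}(\mathbf u).$$

Independent demand is the case $\rho_tP_{t,j}(\mathbf u)=\lambda_{t,j}u_j$. In the general choice case we use only that

$$0\le Q_{t,i}(\mathbf u)\le1,\qquad\text{and}\qquad Q_{t,i}(\mathbf u)=0\ \text{ if } i\notin\mathcal I(\mathbf u).\tag{1}$$

### 2.1. Approximate Linear Programs

The variables $p_{t,\mathbf x,\mathbf u}$ of an ALP are nonnegative and sum to one over $\mathcal S$ for each $t$. We therefore regard $p_t$ as the distribution of a random pair $(\mathbf X_t,\mathbf U_t)$ with values in $\mathcal S$. No joint distribution across periods is involved. Both ALPs maximize $\sum_t\mathsf E R_t(\mathbf U_t)$.

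The affine ALP $(\mathbf D)^A$ has the constraints

$$\mathsf E X_{1,i}=c_i,\qquad \mathsf E X_{t+1,i}=\mathsf E X_{t,i}-\mathsf E Q_{t,i}(\mathbf U_t).\tag{2}$$

The separable piecewise linear ALP $(\mathbf D)^S$ has the constraints

$$\mathsf P(X_{1,i}\ge k)=1,\qquad \mathsf P(X_{t+1,i}\ge k)=\mathsf P(X_{t,i}\ge k)-\mathsf E\big[Q_{t,i}(\mathbf U_t)\mathbb 1\{X_{t,i}=k\}\big].\tag{3}$$

Throughout, constraints are imposed for all legs and for $k=1,\dots,c_i$, and recursions in time are imposed for $t<T$. Variables indexed by $k$ are zero for $k>c_i$. A second superscript, $I$ or $C$, indicates independent demand or customer choice. Each ALP has an optimal solution, because its feasible set is compact and contains the solution $(\mathbf X_t,\mathbf U_t)=(\mathbf c,\mathbf 0)$.

Each reduced program comes with a linear *marginal map*, given below, that sends feasible ALP solutions to feasible reduced solutions of the same value. The two programs are *equivalent* if this map is onto. They are *weakly equivalent* if their optimal solutions intersect under this map, that is, if some optimal ALP solution is sent to an optimal reduced solution. In either case the optimal values agree.

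## 3. General Framework

Suppose that a distribution $h_t$ on $\mathcal U$ has been chosen for the offer set $\mathbf U_t$. We look for capacities $\mathbf X_t$ to go with it. For each leg and each $s\ge0$, define

$$\alpha_{t,i}=\mathsf P\big(i\in\mathcal I(\mathbf U_t)\big),\qquad G_{t,i}(s)=\max\Big\{\sum_{\mathbf u}Q_{t,i}(\mathbf u)\zeta_{\mathbf u}:\ 0\le\zeta_{\mathbf u}\le h_{t,\mathbf u},\ \sum_{\mathbf u}\zeta_{\mathbf u}\le s\Big\}.\tag{4}$$

Thus $G_{t,i}(s)$ is the value of a continuous knapsack problem. It is the most expected consumption of leg $i$ that fits in an event of probability at most $s$. The function $G_{t,i}$ is nondecreasing. Since $Q_{t,i}\le 1$, removing mass $\delta$ from the knapsack loses at most $\delta$ in value. Hence

$$G_{t,i}(s')-G_{t,i}(s)\ge\min\{0,\ s'-s\}\qquad\text{for all } s,s'\ge0.\tag{5}$$

A *tail vector* for leg $i$ is a sequence $1\ge\hat y_{i,1}\ge\dots\ge\hat y_{i,c_i}\ge0$. The first lemma concerns a single period, so we omit $t$.

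**Lemma 1.** *Let $h$ be a distribution on $\mathcal U$. For each leg $i$, let $\hat y_i$ be a tail vector with $\hat y_{i,1}\ge\alpha_i$. Then there is a random pair $(\mathbf X,\mathbf U)$ in $\mathcal S$ such that $\mathbf U$ has distribution $h$ and, for all $i$ and $k\ge1$,*

$$\mathsf P(X_i\ge k)=\hat y_{i,k},\qquad \mathsf E\big[Q_i(\mathbf U)\mathbb 1\{X_i\ge k\}\big]=G_i(\hat y_{i,k}).$$

*Proof.* For each leg $i$, list the offer sets in order of nonincreasing $Q_i$, with those that use leg $i$ first. This is possible by (1). In that order, cut $(0,1]$ into consecutive intervals of lengths $h_{\mathbf u}$.

Draw $\mathbf U$ from $h$. Then, for each $i$, draw $\xi_i$ uniformly from the interval that leg $i$ assigns to $\mathbf U$. Each $\xi_i$ is uniform on $(0,1]$. Define $X_i$ by

$$X_i\ge k\iff\xi_i\le\hat y_{i,k}\qquad(k\ge1).$$

Then $X_i$ has the required tail. If $\mathbf U$ uses leg $i$, then $\xi_i\le\alpha_i\le\hat y_{i,1}$, so $X_i\ge1$. Hence $(\mathbf X,\mathbf U)\in\mathcal S$.

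Finally, for $s\in[0,1]$, the masses $\zeta_{\mathbf u}=\mathsf P(\mathbf U=\mathbf u,\ \xi_i\le s)$ fill the knapsack (4) greedily, so they attain $G_i(s)$. Explicitly, for $s>0$ let $\tau$ be the value of $Q_i$ on the interval containing $s$. Every feasible $\zeta$ has value at most $\tau s+\sum_{\mathbf u}(Q_i(\mathbf u)-\tau)^+h_{\mathbf u}$, and the greedy masses attain this bound. Taking $s=\hat y_{i,k}$ completes the proof. ∎

The second lemma joins the periods together. The numbers $y$ in its statement need not be monotone in $k$.

**Lemma 2.** *Let $h_1,\dots,h_T$ be distributions on $\mathcal U$. Suppose that there are numbers $y_{t,i,k}\ge0$ and $b_{t,i,k}$ such that*

*(i) $y_{1,i,k}=1$ and $y_{t+1,i,k}=y_{t,i,k}-b_{t,i,k}+b_{t,i,k+1}$;*

*(ii) $y_{t,i,1}\ge\alpha_{t,i}$ and $b_{t,i,1}=\sum_{\mathbf u}Q_{t,i}(\mathbf u)h_{t,\mathbf u}$;*

*(iii) $b_{t,i,k}\le G_{t,i}(y_{t,i,k})$.*

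*Then $(\mathbf D)^S$ has a feasible solution in which $\mathbf U_t$ has distribution $h_t$ for every $t$.*

*Proof.* Starting from $\hat y_{1,i}=y_{1,i}$, we construct tail vectors $\hat y_{t,i}$ that satisfy

$$\Delta_{t,i,m}:=\sum_{k=1}^m(\hat y_{t,i,k}-y_{t,i,k})\ge0\qquad\text{for all } i \text{ and } m\ge1.\tag{6}$$

Suppose that (6) holds in period $t$. The case $m=1$ and (ii) give $\hat y_{t,i,1}\ge\alpha_{t,i}$ for every leg, so Lemma 1 supplies a pair $(\mathbf X_t,\mathbf U_t)$. If $t=T$, we are done.

Otherwise, fix a leg and drop its index. Given $(\mathbf X_t,\mathbf U_t)$, remove one seat from $X_t$ with probability $Q_t(\mathbf U_t)$. By (1), this probability is zero when $X_t=0$, so the result is a valid capacity. Let $\hat y_{t+1}$ be its tail vector:

$$\hat y_{t+1,k}=\hat y_{t,k}-\mathsf E\big[Q_t(\mathbf U_t)\mathbb 1\{X_t=k\}\big].\tag{7}$$

This is exactly constraint (3), so it remains only to check (6) in period $t+1$.

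Sum (7) and the recursion in (i) over $k\le m$. By Lemma 1 and (ii), the partial sum of $\hat y$ decreases by

$$\mathsf E Q_t(\mathbf U_t)-\mathsf E\big[Q_t(\mathbf U_t)\mathbb 1\{X_t\ge m+1\}\big]=b_{t,1}-G_t(\hat y_{t,m+1}).$$

The partial sum of $y$ decreases by $b_{t,1}-b_{t,m+1}$. Using (iii) and then (5), we obtain

$$\begin{aligned}\Delta_{t+1,m}&=\Delta_{t,m}+G_t(\hat y_{t,m+1})-b_{t,m+1}\\&\ge\Delta_{t,m}+\min\{0,\ \hat y_{t,m+1}-y_{t,m+1}\}\\&=\min\{\Delta_{t,m},\ \Delta_{t,m+1}\}\ \ge\ 0.\qquad ∎\end{aligned}$$

## 4. Affine Approximations

The affine case needs only Lemma 1. If $\alpha_{t,i}\le r_{t,i}\le c_i$, then $\hat y_{i,k}=\min\{1,(r_{t,i}-k+1)^+\}$ is a tail vector. It sums to $r_{t,i}$, and its first entry is at least $\alpha_{t,i}$. Lemma 1 therefore gives the following fact.

> (∗) If $\alpha_{t,i}\le r_{t,i}\le c_i$ for all $i$, there is a pair $(\mathbf X_t,\mathbf U_t)$ in $\mathcal S$ with $\mathsf E\mathbf X_t=\mathbf r_t$ and with $\mathbf U_t$ distributed as $h_t$.

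### 4.1. Independent Demand Models

The reduced program $(\mathbf{D\text{-}R})^{A,I}$ maximizes $\sum_{t,j}\lambda_{t,j}f_jq_{t,j}$ subject to

$$r_{1,i}=c_i,\qquad r_{t+1,i}=r_{t,i}-\sum_j\lambda_{t,j}a_{ij}q_{t,j},\qquad 0\le q_{t,j}\le1,\qquad q_{t,j}\le r_{t,i}\ \text{ if } a_{ij}=1.$$

The marginal map is $r_{t,i}=\mathsf E X_{t,i}$ and $q_{t,j}=\mathsf E U_{t,j}$. It preserves the objective and turns (2) into the recursion for $r$. The last constraint holds because $U_{t,j}\le X_{t,i}$ when $a_{ij}=1$.

Conversely, let $(\mathbf r,\mathbf q)$ be feasible. Take $\xi$ uniform on $(0,1]$ and let $h_t$ be the distribution of the *nested offer set*

$$U_{t,j}=\mathbb 1\{\xi\le q_{t,j}\}.\qquad\text{Then}\qquad \mathsf E U_{t,j}=q_{t,j},\qquad\alpha_{t,i}=\max_j a_{ij}q_{t,j}.\tag{8}$$

The constraints give $\alpha_{t,i}\le r_{t,i}\le c_i$. (On a leg that no product uses, $\alpha_{t,i}=0$ and $r_{t,i}=c_i$.) The pairs supplied by (∗) have marginals $(\mathbf r,\mathbf q)$, and the recursion for $r$ says that they satisfy (2). This proves the result of Tong and Topaloglu (2014).

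**Proposition 1.** *The marginal map sends the feasible set of $(\mathbf D)^{A,I}$ onto that of $(\mathbf{D\text{-}R})^{A,I}$. The two programs are therefore equivalent.*

### 4.2. Customer Choice Models

The reduced program $(\mathbf{D\text{-}R})^{A,C}$ maximizes $\sum_{t,\mathbf u}R_t(\mathbf u)h_{t,\mathbf u}$ over distributions $h_t$ on $\mathcal U$ and vectors $\mathbf r_t$, subject to

$$r_{1,i}=c_i,\qquad r_{t+1,i}=r_{t,i}-\sum_{\mathbf u}Q_{t,i}(\mathbf u)h_{t,\mathbf u},\qquad\sum_{\mathbf u:\,i\in\mathcal I(\mathbf u)}h_{t,\mathbf u}\le r_{t,i}.$$

The marginal map is $r_{t,i}=\mathsf E X_{t,i}$ and $h_{t,\mathbf u}=\mathsf P(\mathbf U_t=\mathbf u)$. Again it preserves the objective and turns (2) into the recursion for $r$. The last constraint holds because $\mathbb 1\{i\in\mathcal I(\mathbf U_t)\}\le X_{t,i}$.

Conversely, a feasible $(\mathbf r,\mathbf h)$ has $\alpha_{t,i}\le r_{t,i}\le c_i$. The pairs supplied by (∗) have marginals $(\mathbf r,\mathbf h)$ and hence satisfy (2).

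**Proposition 2.** *The marginal map sends the feasible set of $(\mathbf D)^{A,C}$ onto that of $(\mathbf{D\text{-}R})^{A,C}$. The two programs are therefore equivalent.*

## 5. Separable Piecewise Linear Approximations

For each demand model, we check the marginal map and then verify the hypotheses of Lemma 2.

### 5.1. Independent Demand Models

The reduced program $(\mathbf{D\text{-}R})^{S,I}$ has variables $z_{t,j,i,k}$ for the pairs with $a_{ij}=1$. It maximizes $\sum_{t,j}\lambda_{t,j}f_jq_{t,j}$ subject to

$$y_{1,i,k}=1,\qquad y_{t+1,i,k}=y_{t,i,k}-\sum_{j:\,a_{ij}=1}\lambda_{t,j}(z_{t,j,i,k}-z_{t,j,i,k+1}),\tag{9}$$

$$q_{t,j}=z_{t,j,i,1},\qquad z_{t,j,i,k+1}\le z_{t,j,i,k}\le y_{t,i,k}.\tag{10}$$

The marginal map is

$$q_{t,j}=\mathsf P(U_{t,j}=1),\qquad y_{t,i,k}=\mathsf P(X_{t,i}\ge k),\qquad z_{t,j,i,k}=\mathsf P(U_{t,j}=1,\ X_{t,i}\ge k).$$

It preserves the objective and turns (3) into (9). The inequalities in (10) are inclusions of events, and the equality holds because $U_{t,j}=1$ forces $X_{t,i}\ge1$.

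Conversely, let $(\mathbf q,\mathbf y,\mathbf z)$ be feasible. Since $z_{t,j,i,c_i+1}=0$, the constraints give

$$0\le z_{t,j,i,k}\le\min\{q_{t,j},\ y_{t,i,k}\},\qquad 0\le y_{t,i,k}\le1,\qquad 0\le q_{t,j}\le 1.$$

(On a leg that no product uses, $y_{t,i,k}=1$.) Let $h_t$ be the distribution of the nested offer set (8). Then

$$G_{t,i}(s)=\sum_j\lambda_{t,j}a_{ij}\min\{q_{t,j},\ s\}.\tag{11}$$

Indeed, every feasible $\zeta$ in (4) has $\sum_{\mathbf u}u_j\zeta_{\mathbf u}\le\min\{q_{t,j},s\}$, and $\zeta_{\mathbf u}=\mathsf P(\mathbf U_t=\mathbf u,\ \xi\le s)$ gives equality for all $j$ at once.

Put $b_{t,i,k}=\sum_{j:\,a_{ij}=1}\lambda_{t,j}z_{t,j,i,k}$. Condition (i) of Lemma 2 is (9). Condition (ii) follows from (8) and $q_{t,j}=z_{t,j,i,1}\le y_{t,i,1}$. Condition (iii) follows from (11) and the bound on $z$.

Lemma 2 now gives a feasible ALP solution with $\mathsf E U_{t,j}=q_{t,j}$, and hence with the same objective value. The two optimal values are therefore equal, and the marginal map sends every optimal ALP solution to an optimal reduced solution.

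**Proposition 3.** *For every feasible solution $(\mathbf q,\mathbf y,\mathbf z)$ of $(\mathbf{D\text{-}R})^{S,I}$, there is a feasible solution of $(\mathbf D)^{S,I}$ with $\mathsf P(U_{t,j}=1)=q_{t,j}$ for all $t,j$. In particular, the two programs are weakly equivalent.*

### 5.2. Customer Choice Models

The reduced program $(\mathbf{D\text{-}R})^{S,C}$ has variables $z_{t,\mathbf u,i,k}$ for $i\in\mathcal I(\mathbf u)$. We set $z_{t,\mathbf u,i,k}=0$ for the other pairs. The program maximizes $\sum_{t}\sum_{\mathbf u\ne\mathbf 0}R_t(\mathbf u)h_{t,\mathbf u}$ subject to

$$y_{1,i,k}=1,\qquad y_{t+1,i,k}=y_{t,i,k}-\sum_{\mathbf u}Q_{t,i}(\mathbf u)(z_{t,\mathbf u,i,k}-z_{t,\mathbf u,i,k+1}),\tag{12}$$

$$h_{t,\mathbf u}=z_{t,\mathbf u,i,1}\quad\text{and}\quad z_{t,\mathbf u,i,k+1}\le z_{t,\mathbf u,i,k}\qquad\text{for } i\in\mathcal I(\mathbf u),\tag{13}$$

$$\sum_{\mathbf u\ne\mathbf 0}h_{t,\mathbf u}\le1,\qquad\sum_{\mathbf u}z_{t,\mathbf u,i,k}\le y_{t,i,k}.\tag{14}$$

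The marginal map is

$$h_{t,\mathbf u}=\mathsf P(\mathbf U_t=\mathbf u),\qquad y_{t,i,k}=\mathsf P(X_{t,i}\ge k),\qquad z_{t,\mathbf u,i,k}=\mathsf P(\mathbf U_t=\mathbf u,\ X_{t,i}\ge k)\ \text{ for } i\in\mathcal I(\mathbf u).$$

It preserves the objective and, by (1), turns (3) into (12). Constraint (13) holds for the same reasons as (10). Constraint (14) holds because the events $\{\mathbf U_t=\mathbf u\}$ are disjoint.

Conversely, let $(\mathbf h,\mathbf y,\mathbf z)$ be feasible, and assign the slack in the first inequality of (14) to $h_{t,\mathbf 0}$. By (13) and (14), $h_t$ is a distribution, $0\le z_{t,\mathbf u,i,k}\le h_{t,\mathbf u}$, and $y_{t,i,k}\ge0$.

Put $b_{t,i,k}=\sum_{\mathbf u}Q_{t,i}(\mathbf u)z_{t,\mathbf u,i,k}$. Condition (i) of Lemma 2 is (12). Condition (ii) follows from (1), (13) and (14) with $k=1$. Condition (iii) holds because $\zeta_{\mathbf u}=z_{t,\mathbf u,i,k}$ is feasible in (4) for $s=y_{t,i,k}$. Lemma 2 gives a feasible ALP solution with offer-set distributions $h_t$, and we conclude as in Section 5.1.

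**Proposition 4.** *For every feasible solution $(\mathbf h,\mathbf y,\mathbf z)$ of $(\mathbf{D\text{-}R})^{S,C}$, there is a feasible solution of $(\mathbf D)^{S,C}$ with $\mathsf P(\mathbf U_t=\mathbf u)=h_{t,\mathbf u}$ for all $t$ and $\mathbf u\neq\mathbf 0$. In particular, the two programs are weakly equivalent.*

### 5.3. Interpretation of the Construction

The partial sum $\sum_{k\le m}\hat y_{t,i,k}$ equals $\mathsf E\min\{X_{t,i},m\}$. Inequality (6) thus says that selling from the fullest states keeps every truncated mean of the remaining capacity as large as the given offer probabilities allow.

With independent demand, (7) and (11) give

$$\hat y_{t+1,i,k}=\hat y_{t,i,k}-\sum_j\lambda_{t,j}a_{ij}\big(\min\{q_{t,j},\hat y_{t,i,k}\}-\min\{q_{t,j},\hat y_{t,i,k+1}\}\big).$$

This is the forward recursion in the appendix of Vossen and Zhang (2015), without the step that lowers $q_{t,j}$ when it exceeds some $\hat y_{t,i,1}$ with $a_{ij}=1$. By (6), that step is never triggered when $\mathbf q$ comes from a feasible solution.

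The variables $\mathbf y$ cannot be kept in general. Take one leg with two seats, one product with a positive fare, and two periods, with a sure request in the first period and none in the second. Set $q_1=1$, $z_1=(1,0)$, $q_2=0$ and $z_2=(0,0)$. This solution is optimal in the reduced program, but it has $y_2=(0,1)$, which is not a tail vector. Our construction replaces it by $\hat y_2=(1,0)$. The example applies to both demand models, so weak equivalence in Propositions 3 and 4 cannot be improved to equivalence.

### 5.4. Relation to Dual Optimal Inequalities

The manuscript of Vossen and Zhang derives Propositions 3 and 4 from an abstract statement, its Lemma 2. That lemma assumes linear inequalities on an optimal dual solution of the *reduced* program. It also assumes that, under these inequalities, the relaxed subproblem has an optimal solution that is a column of the large program.

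These hypotheses are not sufficient in general. Let the reduced program maximize $w_2$ subject to $w_1=1/2$ over the triangle with vertices $(0,0)$, $(2,0)$ and $(1,1)$. Let the large program have only the columns $(0,0)$ and $(2,0)$. The multiplier $\pi=1$ is optimal for the reduced program, and for every $\pi\ge1$ the column $(0,0)$ maximizes $w_2-\pi w_1$ over the triangle. Yet the two optimal values are $1/2$ and $0$.

The dual argument works if the inequalities hold at an optimal dual solution of the *large* program, which is a further fact to prove. The proof above avoids this step and confirms both propositions as stated.

## 6. Summary and Future Directions

The four reductions of Vossen and Zhang (2015) follow from a quantile coupling in each period and, for the piecewise linear approximation, one comparison of partial sums across periods. The proof also converts any feasible reduced solution into an explicit ALP solution with the same revenue.

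The argument uses the facts that the states of a leg are totally ordered and that a sale lowers the state by one. The second fails when products take several seats on a leg. The first fails for approximations that group legs into subnetworks, such as those of Laumer and Barz (2023). We do not know whether a similar comparison yields exact reductions in those settings.
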